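# A Short Proof of the General Formulas for the Minimum Cost to Erase Information

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Matsuta and Uyematsu determined the minimum average and worst-case costs of overwriting stored data, given limits on the information leakage and on the encoder's randomness. Their formulas hold for general sources on finite alphabets and uniformly bounded cost functions, with leakage measured by the normalized mutual information. We give a short, self-contained proof. The encoder rounds the probabilities of a test channel down and puts the remaining mass on one fixed word. Its output is then distributed as a function of the test channel's output and one extra bit, so the leakage grows by at most the entropy of that bit. No channel simulation theorem or continuity bound for the mutual information is needed. Still assuming uniformly bounded costs, the same proof covers countably infinite alphabets and gives the analogous formulas for the unnormalized mutual information.

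**Key words:** data processing inequality, general source, information erasure, information spectrum, random number generation

## 1 Introduction

Before a storage device is thrown away, its contents should be overwritten so that they reveal little about any confidential data. Writing wears the device, and random numbers are a limited resource. It is therefore natural to ask how cheaply the overwriting can be done.

Matsuta and Uyematsu [1] formalized this question. An encoder sees a stored sequence $X^n$, correlated with a confidential sequence $Y^n$, and uses a uniform random number of rate $R$ to produce a replacement for $X^n$. Their main result [1, Theorems 1 and 2] gives the minimum average and worst-case costs for general sources on finite alphabets and uniformly bounded cost functions. It uses the *weak* independence criterion, which bounds the mutual information per symbol between $Y^n$ and the replacement.

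The proof in [1] rests on four lemmas on random number generation [1, Lemmas 2–5]. These are conditional versions of results in [2, Section 2.1], and the reader is referred there for the arguments. Two of them give the converse. The other two simulate a test channel with vanishing variational distance, after which a continuity bound for entropy [3, Lemma 2.7] controls the leakage. That bound grows with the logarithm of the alphabet size. For this reason, the direct part in [1] covers neither infinite alphabets for the confidential and output sequences nor the *strong* criterion, in which the mutual information is not normalized [1, Remarks 8 and 9].

In this paper, we prove both formulas from one elementary lemma. It says that a random number with $M$ values can *exactly* realize a test channel whose output is occasionally replaced by a fixed word. The replacement reveals nothing beyond the bit that records whether it happened. For the converse, we observe that every nonzero transition probability of an encoder is at least $1/M$. The only facts we use about mutual information are the data processing inequality, the chain rule, and the bound $I(Y;B|Z)\le H(B)$. The alphabet size never enters, so the proof also covers countable alphabets and the strong criterion.

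The ingredients have precedents. Rounding probabilities to multiples of $1/M$ is the classical method of source and channel simulation; see Han and Verdú [4], Steinberg and Verdú [5], and [2, Section 2.1]. Sending uncovered mass to a single sequence is also customary there (see, e.g., [6, 7]). Paying the entropy of an indicator in order to reveal it is familiar from the proof of Fano's inequality [8]. Our contribution is the observation that if we always round *down* and use the *same* word for every input, data processing can replace the continuity argument. Later work by Amada and Yagi [9] gives single-letter formulas for memoryless sources under restrictions on the output distribution. We know of no earlier proof of the general formulas other than that of Matsuta and Uyematsu.

Section 2 states the formulas under the weak criterion, and Section 3 states their counterparts under the strong criterion. Section 4 proves all of them together, and Section 5 concludes.

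## 2 Minimum Costs under the Weak Independence Criterion

We first recall the model of [1] and then state its two general formulas.

### 2.1 Problem Formulation

Logarithms are natural, and $h$ is the binary entropy function. A bold letter denotes a sequence of random variables (RVs), as in $\mathbf X=\{X^n\}_{n=1}^\infty$.

The alphabets $\mathcal X$, $\mathcal Y$ and $\hat{\mathcal X}$ are nonempty and either finite, as in [1], or countably infinite. Mutual information takes values in $[0,\infty]$. A pair of *general sources* $(\mathbf X,\mathbf Y)$ consists of an arbitrary pair $(X^n,Y^n)$ on $\mathcal X^n\times\mathcal Y^n$ for each $n$.

For a positive integer $M$, the RV $U_M$ is uniform on $\mathcal U_M=\{1,\dots,M\}$ and independent of the sources. An *encoder* is a map $f_n:\mathcal X^n\times\mathcal U_{M_n}\to\hat{\mathcal X}^n$. As in [1], the cost functions are uniformly bounded:
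$$
c_n:\mathcal X^n\times\hat{\mathcal X}^n\to[0,c_{\max}],
$$
where $c_{\max}<\infty$ does not depend on $n$.

**Definition 1** ([2]). For real-valued RVs $Z_n$, let
$$
\operatorname*{p-limsup}_{n\to\infty}Z_n\triangleq\inf\Big\{\alpha:\lim_{n\to\infty}\Pr\{Z_n>\alpha\}=0\Big\}.
$$

For RVs $\hat X^n$ on $\hat{\mathcal X}^n$, jointly distributed with $(X^n,Y^n)$, put
$$
\begin{aligned}
I(\mathbf Y;\hat{\mathbf X})&\triangleq\limsup_{n\to\infty}\frac1n I(Y^n;\hat X^n),\\
\overline H(\hat{\mathbf X}|\mathbf X)&\triangleq\operatorname*{p-limsup}_{n\to\infty}\frac1n\log\frac1{P_{\hat X^n|X^n}(\hat X^n|X^n)},\\
c(\mathbf X,\hat{\mathbf X})&\triangleq\limsup_{n\to\infty}\mathrm E[c_n(X^n,\hat X^n)],\\
\overline c(\mathbf X,\hat{\mathbf X})&\triangleq\operatorname*{p-limsup}_{n\to\infty}c_n(X^n,\hat X^n).
\end{aligned}
$$
We write $\mathbf Y-\mathbf X-\hat{\mathbf X}$ when $Y^n-X^n-\hat X^n$ is a Markov chain for every $n$.

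**Definition 2.** Let $R,\Gamma,\epsilon\ge0$. The pair $(R,\Gamma)$ is *$\epsilon$-weakly achievable for the average cost* if there are integers $M_n$ and encoders $f_n$, with outputs $\hat X^n=f_n(X^n,U_{M_n})$, such that
$$
\limsup_{n\to\infty}\frac1n\log M_n\le R,\qquad I(\mathbf Y;\hat{\mathbf X})\le\epsilon,\qquad c(\mathbf X,\hat{\mathbf X})\le\Gamma. \tag{1}
$$
Achievability *for the worst-case cost* is defined with $\overline c$ in place of $c$.

**Definition 3.** The *minimum average cost* $C_{\rm a}(\epsilon,R)$ and the *minimum worst-case cost* $C_{\rm w}(\epsilon,R)$ are the infima of those $\Gamma$ for which $(R,\Gamma)$ is $\epsilon$-weakly achievable in the respective sense.

### 2.2 Minimum Average and Minimum Worst-Case Costs

For finite alphabets, the next two statements are Theorems 1 and 2 of [1].

**Theorem 1.** Let $(\mathbf X,\mathbf Y)$ be general sources, let all alphabets be at most countable, and let the costs be uniformly bounded. Then, for all $\epsilon,R\ge0$,
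$$
C_{\rm a}(\epsilon,R)=\inf_{\substack{\hat{\mathbf X}:\ \mathbf Y-\mathbf X-\hat{\mathbf X},\\ I(\mathbf Y;\hat{\mathbf X})\le\epsilon,\ \overline H(\hat{\mathbf X}|\mathbf X)\le R}}c(\mathbf X,\hat{\mathbf X}).
$$

**Theorem 2.** Under the same assumptions, for all $\epsilon,R\ge0$,
$$
C_{\rm w}(\epsilon,R)=\inf_{\substack{\hat{\mathbf X}:\ \mathbf Y-\mathbf X-\hat{\mathbf X},\\ I(\mathbf Y;\hat{\mathbf X})\le\epsilon,\ \overline H(\hat{\mathbf X}|\mathbf X)\le R}}\overline c(\mathbf X,\hat{\mathbf X}).
$$

Both infima are over a nonempty set, since constant RVs $\hat X^n$ satisfy the constraints.

## 3 Minimum Costs under the Strong Independence Criterion

In [1, Section 3], the strong criterion is studied for encoders with unlimited randomness. Our proof allows the limit on the randomness to be kept.

### 3.1 Problem Formulation

Let
$$
I^*(\mathbf Y;\hat{\mathbf X})\triangleq\limsup_{n\to\infty}I(Y^n;\hat X^n).
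$$

**Definition 4.** The minimum costs $C^*_{\rm a}(\epsilon,R)$ and $C^*_{\rm w}(\epsilon,R)$ are defined as in Definitions 2 and 3, with $I^*$ in place of $I$ in (1).

### 3.2 Minimum Average and Minimum Worst-Case Costs

**Theorem 3.** Under the assumptions of Theorem 1, for all $\epsilon,R\ge0$,
$$
C^*_{\rm a}(\epsilon,R)=\inf_{\hat{\mathbf X}}c(\mathbf X,\hat{\mathbf X}),\qquad
C^*_{\rm w}(\epsilon,R)=\inf_{\hat{\mathbf X}}\overline c(\mathbf X,\hat{\mathbf X}),
$$
where both infima are over all $\hat{\mathbf X}$ with $\mathbf Y-\mathbf X-\hat{\mathbf X}$, $I^*(\mathbf Y;\hat{\mathbf X})\le\epsilon$ and $\overline H(\hat{\mathbf X}|\mathbf X)\le R$.

The converse parts for the strong criterion and for countable alphabets were already noted in [1, Remarks 10 and 11]. The extensions here concern the direct parts.

## 4 Proofs of Theorems

We prove one lemma, and then the direct and converse parts of Theorems 1–3.

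### 4.1 A Fundamental Lemma for Rounding a Channel

**Lemma 1.** Let $Y-X-\hat X$ be a Markov chain on countable sets $\mathcal Y,\mathcal X,\hat{\mathcal X}$, and let $W=P_{\hat X|X}$. Fix a positive integer $M$ and an element $a\in\hat{\mathcal X}$. Then there are a map $f:\mathcal X\times\mathcal U_M\to\hat{\mathcal X}$ and a binary RV $B$, jointly distributed with $(Y,X,\hat X)$, with the following properties.

(i) The triple $(Y,X,f(X,U_M))$ has the same distribution as $(Y,X,\tilde X)$, where
$$
\tilde X\triangleq\begin{cases}\hat X&\text{if }B=0,\\ a&\text{if }B=1.\end{cases}
$$

(ii) For every $t>0$,
$$
\Pr\{B=1\}\le\Pr\{W(\hat X|X)<t\}+\frac1{Mt}.
$$

*Proof.* Let $f(x,\cdot)$ take each value $\hat x\ne a$ exactly $\lfloor MW(\hat x|x)\rfloor$ times, and the value $a$ on the rest of $\mathcal U_M$. This is possible because these integers sum to at most $M$. Given a value $(y,x,\hat x)$ of $(Y,X,\hat X)$ that has positive probability, let $B=0$ with probability
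$$
\frac{\lfloor MW(\hat x|x)\rfloor}{MW(\hat x|x)}. \tag{2}
$$

Condition on $(Y,X)=(y,x)$. By the Markov property and (2), $\tilde X$ takes each value $\hat x\neq a$ with probability $\lfloor MW(\hat x|x)\rfloor/M$. So does $f(x,U_M)$. Both put the remaining mass on $a$, which proves (i).

Whenever $W(\hat x|x)\ge t$, the ratio (2) is at least $1-1/(Mt)$. This proves (ii). $\square$

### 4.2 Direct Part

Fix $\hat{\mathbf X}$ with $\mathbf Y-\mathbf X-\hat{\mathbf X}$ and $\overline H(\hat{\mathbf X}|\mathbf X)\le R$, and write $W_n=P_{\hat X^n|X^n}$. We construct encoders of rate $R$ whose asymptotic leakage and costs are no larger than those of $\hat{\mathbf X}$.

The set
$$
D_n\triangleq\Big\{\delta>0:\Pr\big\{W_n(\hat X^n|X^n)<e^{-n(R+\delta)}\big\}\le\delta\Big\}
$$
is upward closed and contains $1$. Since $\overline H(\hat{\mathbf X}|\mathbf X)\le R$, each fixed $\delta>0$ belongs to $D_n$ for all large $n$. Hence $\delta_n\triangleq\inf D_n+1/n$ belongs to $D_n$ and tends to $0$.

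Apply Lemma 1 to $(Y^n,X^n,\hat X^n)$ with any fixed word $a^n\in\hat{\mathcal X}^n$ and with
$$
M_n=\big\lceil n\,e^{n(R+\delta_n)}\big\rceil,\qquad t=e^{-n(R+\delta_n)}.
$$
This gives $f_n$, $B_n$ and $\tilde X^n$. We have $\frac1n\log M_n\to R$ and, by (ii),
$$
p_n\triangleq\Pr\{B_n=1\}\le\delta_n+\frac1n\to0.
$$
By (i), the leakage and the costs of $f_n$ can be computed from $\tilde X^n$.

Since $\tilde X^n$ is a function of $(\hat X^n,B_n)$, data processing and the chain rule give
$$
\begin{aligned}
I(Y^n;\tilde X^n)&\le I(Y^n;\hat X^n)+I(Y^n;B_n|\hat X^n)\\
&\le I(Y^n;\hat X^n)+h(p_n).
\end{aligned}\tag{3}
$$
Since $\tilde X^n=\hat X^n$ unless $B_n=1$, we also have, for every $\alpha$,
$$
\mathrm E[c_n(X^n,\tilde X^n)]\le\mathrm E[c_n(X^n,\hat X^n)]+c_{\max}\,p_n, \tag{4}
$$
$$
\Pr\{c_n(X^n,\tilde X^n)>\alpha\}\le\Pr\{c_n(X^n,\hat X^n)>\alpha\}+p_n. \tag{5}
$$

The last terms of (3)–(5) tend to $0$. Thus none of $I$, $I^*$, $c$ and $\overline c$ increases when $\hat{\mathbf X}$ is replaced by $\tilde{\mathbf X}$. Consequently, if $\hat{\mathbf X}$ meets the weak or the strong leakage constraint, then $(R,c(\mathbf X,\hat{\mathbf X}))$ and $(R,\overline c(\mathbf X,\hat{\mathbf X}))$ are achievable under that criterion, for the average and the worst-case cost respectively. Taking infima over $\hat{\mathbf X}$ proves "$\le$" in Theorems 1–3. $\square$

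**Remark 1.** Inequality (3) relies on the replacement word being the same for every input. A small replacement probability alone is not enough. For example, let $X^n=Y^n$ be uniform on $\{0,1\}^n$ and let $\hat X^n$ be constant. Replacing $\hat X^n$ by $X^n$ on an independent event of probability $n^{-1/2}$ changes the joint distribution by a vanishing variational distance. Yet it raises the leakage from $0$ to at least $(\sqrt n-1)\log2$.

### 4.3 Converse Part

Let $(R,\Gamma)$ be achievable in any of the four senses, and let $\hat X^n=f_n(X^n,U_{M_n})$ be the corresponding outputs. Since $U_{M_n}$ is independent of $(X^n,Y^n)$, we have $\mathbf Y-\mathbf X-\hat{\mathbf X}$ and
$$
P_{\hat X^n|X^n}(\hat x^n|x^n)=\frac{|\{u:f_n(x^n,u)=\hat x^n\}|}{M_n}.
$$
Hence $P_{\hat X^n|X^n}(\hat X^n|X^n)\ge1/M_n$ almost surely, and so
$$
\overline H(\hat{\mathbf X}|\mathbf X)\le\limsup_{n\to\infty}\frac1n\log M_n\le R.
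$$
By achievability, $\hat{\mathbf X}$ also meets the leakage constraint and has cost at most $\Gamma$. The relevant infimum is therefore at most $\Gamma$. This proves "$\ge$" in Theorems 1–3. $\square$

## 5 Conclusion

We proved the general formulas of Matsuta and Uyematsu by rounding a test channel down and sending the leftover mass to a fixed word. The direct part then follows from data processing with one extra bit, and the converse from counting values of the random number. For uniformly bounded costs, the same argument covers countable alphabets and the strong independence criterion with limited randomness.
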